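# EXACT CONVERGENCE ORDERS OF NODAL DIRAC CONTROLS FOR LAGRANGE ELEMENTS OF ARBITRARY DEGREE

Claude

*Autonomous unpublished manuscript*

**Abstract.** An elliptic control problem in a measure space is discretized by Lagrange elements of degree $k$ on quasi-uniform meshes of a convex polytope, with Dirac controls at the equispaced nodes. The order of the state error is determined, for every $k$, inside regions where the target is smooth and the optimal control has a continuous density without zeros. Apart from degenerate targets, the order is $k+1$ for triangles of degree $1,2,3,5$, three for cubic tetrahedra, and two in all other cases. Admitting controls at suitable quadrature points gives the local order $k+1$ for every degree. On the square and the cube, for each $k\ge2$, one smooth target realizes these orders globally. Another, on dyadic uniform meshes, gives order exactly one for nodal controls and at least $3/2$ for variational discretization. These two discretizations, which agree for $k=1$, therefore differ for every $k\ge2$.

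**Key words.** measure controls, sparsity, higher order finite elements, Newton–Cotes weights, interior estimates, lower bounds

**AMS subject classifications.** 49M25, 49K20, 65N15, 65N30, 65D32

## 1. Introduction

We ask how much accuracy can be gained from finite elements of higher degree in the problem

$$\text{(P)}\qquad \min_{u\in\mathcal M(\Omega)}J(u)=\frac12\|y-y_d\|_{L^2(\Omega)}^2+\alpha\|u\|_{\mathcal M(\Omega)},$$

where

$$Ay:=-\Delta y+c_0y=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega. \tag{1.1}$$

Here $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is a bounded convex polytope, $c_0\ge0$ is a constant, $\alpha>0$, and $y_d\in L^2(\Omega)$. The control space is $\mathcal M(\Omega)=C_0(\Omega)^*$; see [6].

Casas, Clason, and Kunisch [4] discretized only the state, as in the variational discretization of [12], using linear elements. They showed that the resulting problem is solved by a combination of Dirac measures at the nodes, and proved the order $1-n/4$ for the state in $L^2(\Omega)$ under an integrability assumption on $y_d$. Pieper and Vexler [14] improved this, up to logarithms, to $2-n/2$ under a stronger assumption, and to one for bounded targets. These are the best a priori orders known to us. A posteriori estimates, also for linear elements, are given in [9].

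According to [4, Remark 3.4], the approximation results extend to Lagrange elements of any degree. However, the reduction to nodal controls uses the nonnegativity of the nodal basis, which is lost for $k\ge2$. We show that the reduction itself fails, and determine what nodal controls achieve. The answer is governed by the following exponents.

| $k$ | 1 | 2 | 3 | 4 | 5 | $\ge6$ |
|---|---|---|---|---|---|---|
| $\sigma(2,k)$ | 2 | 3 | 4 | 2 | 6 | 2 |
| $\sigma(3,k)$ | 2 | 2 | 3 | 2 | 2 | 2 |

Consider a ball on which $y_d$ is smooth and the optimal control has a continuous density without zeros. Such balls exist for every smooth target with $Ay_d\not\equiv0$ once $\alpha$ is small. On any quasi-uniform family of meshes, the state error inside the ball is $O(h^{\sigma(n,k)})$ in the maximum norm, however singular the solution is elsewhere. Except for degenerate targets, this order cannot be improved even in $L^1$. Thus quadratic tetrahedra have the same order as linear ones, and quartic triangles have a lower order than quadratic ones. To our knowledge, the upper bound is new also for $k=1$.

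The table reflects the signs of the Newton–Cotes weights of the simplex, which were tabulated for low degrees by Silvester [16]. These signs are known to matter in mass lumping [7] and for quadratic elements in the obstacle problem [3], [10]. Our upper bound combines superapproximation [13] with a local energy argument in the spirit of Bernis's work on compact supports [1]. Our final example is related to the errors caused by a fixed grid in spike recovery [8]. Higher order test functions were suggested in [11] as a way to let the atoms of a parabolic control leave the time grid.

Section 2 recalls the optimality conditions. In section 3 we define the discrete problems and determine the signs of the weights for all degrees. Upper bounds are proved in section 4. Section 5 contains the matching lower bounds and a saturation theorem for arbitrary targets. Two examples with exact global orders are given in section 6.

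## 2. Optimality conditions

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$, $a$ for the bilinear form of $A$, and $S$ for the solution operator of (1.1). This operator is bounded from $L^2(\Omega)$ to $H^2(\Omega)$. It maps weakly* convergent sequences in $\mathcal M(\Omega)$ to convergent sequences in $L^2(\Omega)$.

By [4, section 2] and convexity, (P) has a unique solution $\bar u$, characterized by

$$\bar y=S\bar u,\qquad \bar\varphi=S(\bar y-y_d),\qquad|\bar\varphi|\le\alpha,\qquad\operatorname{supp}\bar u^\pm\subset\{\bar\varphi=\mp\alpha\}. \tag{2.1}$$

Expanding the square in $J$ and using (2.1) gives

$$\tfrac12\|Su-\bar y\|^2\le J(u)-J(\bar u)\qquad\forall u\in\mathcal M(\Omega). \tag{2.2}$$

**Definition 2.1.** An open ball $\omega\Subset\Omega$ is *regular* if $y_d\in C^\infty(\omega)$ and $\bar u|_\omega$ has a continuous density $f$ without zeros.

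Replacing $y_d$ by $-y_d$ if necessary, we always take $f>0$. Then (2.1) yields

$$\bar\varphi=-\alpha,\qquad\bar y=y_d-\alpha c_0,\qquad f=A\bar y\qquad\text{in }\omega. \tag{2.3}$$

In particular, $\bar y$ and $f$ are smooth in $\omega$. The existence of regular balls is proved in Proposition 4.4.

## 3. Approximation of (P)

Let $\{\mathcal T_h\}$ be a conforming, shape regular, quasi-uniform family of simplicial meshes of $\bar\Omega$, where $h$ is the largest element diameter. Fix $k\ge1$. Let $\tilde Y_h$ consist of the continuous functions that belong to $\mathcal P_k$ on each element, and set $Y_h=\tilde Y_h\cap H_0^1(\Omega)$.

The nodes are the points whose barycentric coordinates are multiples of $1/k$. The interior nodes form the set $\mathcal N_h=\{x_j\}$, with nodal basis $\{e_j\}$. We denote by $\Pi_h$ the nodal interpolation onto $\tilde Y_h$, by $\Pi_h^1$ the piecewise linear interpolation, and by $R_h$ the Ritz projection onto $Y_h$. The operators $S_h:\mathcal M(\Omega)\to Y_h$ and $A_h:Y_h\to Y_h$ are defined by

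$$a(S_hu,z_h)=\langle u,z_h\rangle,\qquad(A_hw_h,z_h)=a(w_h,z_h)\qquad\forall z_h\in Y_h.$$

Constants $c,C>0$ are independent of $h$. We use the standard interpolation, inverse, and duality estimates [5]. They give $\|(S-S_h)g\|_{L^\infty}\le Ch^{2-n/2}\|g\|$ and, by transposition,

$$\|(S-S_h)u\|\le Ch^{2-n/2}\|u\|_{\mathcal M(\Omega)}. \tag{3.1}$$

They also give

$$\sum_{T\in\mathcal T_h}\|z_h\|_{H^2(T)}^2\le C\|A_hz_h\|^2\qquad\forall z_h\in Y_h. \tag{3.2}$$

Indeed, $z_h=R_hz$ for $z=SA_hz_h$, and $|z_h|_{H^2(T)}\le Ch^{-1}|R_hz-\Pi_h^1z|_{H^1(T)}$.

Fix a quadrature rule on the reference simplex that has interior points and positive weights and is exact on $\mathcal P_{2k}$. A conical product Gauss rule is one choice [17]. Let $\mathcal Q_h$ be the set of its mapped points. For a relatively closed set $X_h\subset\Omega$, consider

$$(\mathrm P_h)\qquad\min_{\operatorname{supp}u\subset X_h}J_h(u)=\frac12\|S_hu-y_d\|^2+\alpha\|u\|_{\mathcal M(\Omega)}.$$

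We treat two cases and attach an exponent $s$ to each:

- **(N)** $X_h=\mathcal N_h$ and $s=\sigma(n,k)$.
- **(Q)** $X_h\supset\mathcal Q_h$ and $s=k+1$.

Case (Q) includes the finite-dimensional choice $X_h=\mathcal Q_h$ and the variational discretization $X_h=\Omega$. In both cases $2\le s\le k+1$.

Problem $(\mathrm P_h)$ has a solution $\bar u_h$, and the state $\bar y_h=S_h\bar u_h$ is unique. As in (2.1), the adjoint state $\bar\varphi_h=S_h(\bar y_h-y_d)$ satisfies

$$|\bar\varphi_h|\le\alpha\ \text{ on }X_h,\qquad\operatorname{supp}\bar u_h^\pm\subset\{\bar\varphi_h=\mp\alpha\}. \tag{3.3}$$

**Lemma 3.1.** *The controls $\bar u_h$ are bounded in $\mathcal M(\Omega)$. As $h\to0$, we have $\bar y_h\to\bar y$ in $L^2(\Omega)$ and $\bar\varphi_h\to\bar\varphi$ in $H^1(\Omega)\cap C(\bar\Omega)$.*

*Proof.* Boundedness follows from $J_h(\bar u_h)\le J_h(0)$. Let $u_h'$ be the image of $\bar u$ under a Borel map $\Omega\to X_h$ that moves points by at most $Ch$. Then $u_h'\overset{*}{\rightharpoonup}\bar u$ and $\|u_h'\|_{\mathcal M}\le\|\bar u\|_{\mathcal M}$. By (3.1),

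$$J(\bar u_h)=J_h(\bar u_h)+o(1)\le J_h(u_h')+o(1)\le J(\bar u)+o(1).$$

Now (2.2) and (3.1) give the convergence of the states, which implies that of the adjoint states. ∎

Let $\lambda_0,\dots,\lambda_n$ be the barycentric coordinates of a simplex. The basis function of the node $\beta/k$, $|\beta|=k$, is $\prod_i\binom{k\lambda_i}{\beta_i}$. Its mean value is the Newton–Cotes weight $\hat w_\beta$. The weights sum to one and are invariant under permutations of $\beta$. Hence

$$\int_\Omega e_j\,dx=\hat w_\beta\,|\operatorname{supp}e_j|\qquad\text{for a node }x_j\text{ of type }\beta. \tag{3.4}$$

**Theorem 3.2.** *All weights are positive for $(n,k)=(2,1),(2,3),(2,5),(3,1)$. For $(n,k)=(2,2),(3,3)$ they are nonnegative and some vanish. In every other case some weight is negative.*

*Proof.* The case $k=1$ is clear. The mean value of $\lambda^\gamma$ is $n!\,\gamma!/(n+|\gamma|)!$. Let $q_m(t)$ be obtained from $\binom tm$ by replacing $t^j$ with $j!\,t^j$. Then $\hat w_\beta$ is obtained from $\prod_iq_{\beta_i}(t)$ by replacing $t^d$ with $n!\,k^d/(n+d)!$. We have

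$$q_0=1,\qquad q_1=t,\qquad q_2=t^2-\tfrac12t,\qquad q_3=t^3-t^2+\tfrac13t,$$

$$q_4=t^4-\tfrac32t^3+\tfrac{11}{12}t^2-\tfrac14t,\qquad q_5=t^5-2t^4+\tfrac74t^3-\tfrac56t^2+\tfrac15t.$$

This gives the following values (cf. [16]), with zero entries of $\beta$ omitted. Each row lists either all weights or one negative weight.

| $(n,k)$ | weights |
|---|---|
| $(2,2)$ | $\hat w_2=0,\ \hat w_{11}=1/3$ |
| $(2,3)$ | $\hat w_3=1/30,\ \hat w_{21}=3/40,\ \hat w_{111}=9/20$ |
| $(2,4)$ | $\hat w_{22}=-1/45$ |
| $(2,5)$ | $\hat w_5=11/1008,\ \hat w_{41}=\hat w_{32}=\hat w_{221}=25/1008,\ \hat w_{311}=200/1008$ |
| $(2,6)$ | $\hat w_{42}=-9/280$ |
| $(2,7)$ | $\hat w_{421}=-343/12960$ |
| $(3,2)$ | $\hat w_2=-1/20$ |
| $(3,3)$ | $\hat w_3=1/40,\ \hat w_{21}=0,\ \hat w_{111}=9/40$ |
| $(3,4)$ | $\hat w_{22}=-1/35$ |
| $(3,5)$ | $\hat w_{221}=-25/1344$ |

For the remaining degrees we compare with a Gaussian node, an idea that goes back to Bernstein in one dimension; see [2]. Suppose that $k\ge6$ and that all weights are nonnegative. Put

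$$m=\lfloor k/2\rfloor,\qquad \nu=n-1+k-2m\ge1,\qquad \kappa=1/k.$$

Let $p$ be the orthogonal polynomial of degree $m$ for the weight $W=x(1-x)^\nu$ on $(0,1)$. Let $\xi$ be its smallest zero, and set $\tilde p=p/(x-\xi)$.

The polynomial $F=x(x-\kappa)(1-x)^{k-2m}\tilde p^2$ has degree $k$ and is nonnegative at $0,1/k,\dots,1$. Hence the mean value of $F(\lambda_0)$ is nonnegative. By orthogonality, this mean value equals

$$n\int_0^1F(x)(1-x)^{n-1}dx=n(\xi-\kappa)\int_0^1W\tilde p^2\,dx.$$

Thus $\xi\ge\kappa$.

Jacobi's equation reads $(Up')'+\Theta Wp=0$, with $U=x(1-x)W$ and $\Theta=m(m+\nu+2)$. For $\phi=(\kappa-x)^{3/2}$ it gives, on $(0,\kappa)$,

$$U\phi'^2-\Theta W\phi^2=U(\phi'-\phi p'/p)^2+(U\phi^2p'/p)'.$$

The function $U\phi^2p'/p$ tends to zero at both endpoints. Therefore

$$4\Theta\le9\,\frac{\int_0^\kappa x^2(\kappa-x)(1-x)^{\nu+1}dx}{\int_0^\kappa x(\kappa-x)^3(1-x)^\nu dx}<9\,\frac{\int_0^\kappa x^2(\kappa-x)(1-x)\,dx}{\int_0^\kappa x(\kappa-x)^3dx}=15k-9.$$

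The strict inequality is Chebyshev's integral inequality for the measure $x(\kappa-x)^3dx$, the increasing function $x(1-x)/(\kappa-x)^2$, and the decreasing function $(1-x)^\nu$.

On the other hand, $4\Theta=k(k+2n+2)$ for even $k$, and $4\Theta=(k-1)(k+2n+3)$ for odd $k$. These numbers are at least $15k-9$ if $n=2$ and $k\ge8$, or if $n=3$ and $k\ge6$. This contradiction covers all degrees missing from the table. ∎

We next approximate a smooth density by an admissible control.

**Lemma 3.3.** *Let $f\in C^{k+1}(\bar\Omega)$. In both cases (N) and (Q) there is a finite sum $\mu_h=\sum_{x\in X_h}w_xf_x\delta_x$ with the following properties.*

1. *We have $0\le w_x\le Ch^n$ and $|f_x-f(x)|\le Ch\|\nabla f\|_{L^\infty(B_h(x)\cap\Omega)}$.*
2. *Every closed element contained in $\Omega$ has a point with $w_x\ge ch^n$. In case (Q), the $w_x$ are the quadrature weights at the points of $\mathcal Q_h$.*
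3. *For all $z_h\in Y_h$,*

$$|\langle\mu_h,z_h\rangle-(f,z_h)|\le Ch^s\|f\|_{C^{k+1}}\,|\operatorname{supp}z_h|^{1/2}\,\|A_hz_h\|. \tag{3.5}$$

*Proof.* In case (Q), let $f_x$ be the value at $x\in T$ of the $L^2(T)$ projection of $f$ onto $\mathcal P_k$. In case (N) with positive weights, take $w_{x_j}=\int e_j$ and $f_{x_j}=(f,e_j)/w_{x_j}$. In these two situations the left side of (3.5) vanishes.

In case (N) with $(n,k)=(2,2)$ or $(3,3)$, take $w_{x_j}=\int e_j$ and $f_x=f(x)$. Then $\langle\mu_h,z_h\rangle=\int\Pi_h(fz_h)$. Since $D^{k+1}z_h=0$ on $T$,

$$\|fz_h-\Pi_h(fz_h)\|_{L^2(T)}\le Ch^{k+1}\|f\|_{C^{k+1}}\|z_h\|_{H^k(T)}\le Ch^3\|f\|_{C^{k+1}}\|z_h\|_{H^2(T)}.$$

Summation and (3.2) give (3.5) with $s=3$.

If some weight is negative, use the same construction with the piecewise linear basis. Then $\langle\mu_h,z_h\rangle=\int\Pi_h^1(fz_h)$, which gives (3.5) with $s=2$.

Properties 1 and 2 follow from these definitions, (3.4), and Theorem 3.2. ∎

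## 4. Error estimates

The main result of this section is the following interior estimate.

**Theorem 4.1.** *Let $y_d\in L^2(\Omega)$, let $\omega$ be a regular ball, and let $B\Subset\omega$. For all sufficiently small $h$,*

$$\|\bar y-\bar y_h\|_{L^\infty(B)}\le Ch^s,$$

*where $s=\sigma(n,k)$ in case (N) and $s=k+1$ in case (Q).*

The proof follows the error through concentric balls $B_\rho=B_\rho(x_0)\Subset\Omega$, from a fixed radius down to the mesh size. Set

$$\|z\|_\rho=\rho^{-n/2}\|z\|_{L^2(B_\rho)},\qquad[z]_\rho=\rho^{-1}\|\nabla z\|_\rho+\rho^{-2}\|z\|_\rho.$$

For $16h\le\rho\le1$, choose $\eta\in C_c^\infty(B_{3\rho/4})$ with $0\le\eta\le1$, $\eta=1$ on $B_{\rho/2}$, and $|D^j\eta|\le C\rho^{-j}$. The elements meeting $\operatorname{supp}\eta$, and their neighbors, lie in $B':=B_{7\rho/8}$. The elements meeting $B'$ lie in $B_\rho$. Write $r(z)=\Pi_h(\eta z)-\eta z$. All constants below are independent of $\rho$.

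**Lemma 4.2.** *For $v,z\in\tilde Y_h$ and $T\in\mathcal T_h$,*

$$\begin{aligned}&\|r(z)\|_{L^2(T)}+h\|\nabla r(z)\|_{L^2(T)}+h^{n/2}\|r(z)\|_{L^\infty(T)}\\&\qquad\le Ch^2\big(\rho^{-1}\|\nabla z\|_{L^2(T)}+\rho^{-2}\|z\|_{L^2(T)}\big)\le C\frac h\rho\|z\|_{L^2(T)},\end{aligned} \tag{4.1}$$

$$|a(v,\Pi_h(\eta z))-a(z,\Pi_h(\eta v))|\le C\rho^n[v]_\rho\|z\|_\rho. \tag{4.2}$$

*If $a(v,z_h)=(g,z_h)$ for all $z_h\in Y_h$ supported in $B_\rho$, then*

$$\|A_h\Pi_h(\eta v)\|\le C\rho^{n/2}(\|g\|_\rho+[v]_\rho). \tag{4.3}$$

*Proof.* The left side of (4.1) is at most

$$Ch^{k+1}|\eta z|_{H^{k+1}(T)}\le Ch^{k+1}\sum_{j=0}^k\rho^{j-k-1}|z|_{H^j(T)},$$

and inverse estimates give (4.1). The difference in (4.2) equals

$$\int z\,(2\nabla v\cdot\nabla\eta+v\Delta\eta)\,dx+a(v,r(z))-a(z,r(v)).$$

The integral is bounded directly. For $a(v,r(z))$ use the second bound in (4.1). For $a(z,r(v))$ use the first bound and an inverse estimate for $z$. Finally, (4.3) follows from (4.2) with arbitrary $z\in Y_h$, because $a(v,\Pi_h(\eta z))=(g,\Pi_h(\eta z))$. ∎

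**Proposition 4.3.** *Let $R\le1$ and $B_{2R}(x_0)\Subset\Omega$. Suppose that $\tilde y=y_d-\alpha c_0$ satisfies*

$$\|\tilde y\|_{C^{k+3}(\bar B_{2R})}\le M,\qquad f:=A\tilde y\ge f_0>0\ \text{ in }B_{2R}.$$

*Put $d_h=\bar y_h-\tilde y$ and $v_h=\bar\varphi_h+\alpha$. In case (Q), suppose also that $\bar u_h\ge0$ on $B_R$. There are $\delta,h_0,C>0$, depending on $y_d$, $\alpha$, and $x_0$ only through $R,M,f_0$, such that $h\le h_0$ and*

$$\|d_h\|_{L^2(B_R)}+\|v_h\|_{H^1(B_R)}+\|v_h\|_{L^\infty(B_R)}\le\delta \tag{4.4}$$

*imply $|d_h(x_0)|\le Ch^s$.*

*Proof.* Extend $f|_{B_R}$ to $\bar\Omega$ by means of a cutoff function, and take $\mu_h$ from Lemma 3.3. For small $h$ we have $f_x\ge f_0/2$ in $B_R$. Also, $v_h\ge0$ on $X_h$ by (3.3). For $\rho\le R$ we may therefore define

$$G(\rho)=\|d_h\|_\rho,\qquad V(\rho)=[v_h]_\rho,\qquad P(\rho)=\Big(\rho^{-n}\int_{B_\rho}v_h\,d\mu_h\Big)^{1/2},$$

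and $E=G+V+P$. Omitted arguments equal $\rho$, where $16h\le\rho\le R$. Put $\varepsilon=h^s$ and $w_h=\Pi_h(\eta v_h)$.

*Step 1: local equations.* Let $p$ be the Taylor polynomial of degree $k$ of $\tilde y$ at $x_0$. Let $\chi\in C_c^\infty(B_{2\rho})$ equal one on $B_\rho$, with $|D^j\chi|\le C\rho^{-j}$. Then $\|\chi(\tilde y-p)\|_{H^{k+1}}\le C\rho^{n/2}$. Hence

$$g_h:=\bar y_h-p-R_h(\chi(\tilde y-p))\in\tilde Y_h\qquad\text{satisfies}\qquad\|g_h-d_h\|_\rho\le C\varepsilon.$$

For $z_h\in Y_h$ supported in $B_\rho$, the adjoint and state equations give

$$a(v_h,z_h)=(d_h,z_h),\qquad a(g_h,z_h)=\langle\bar u_h,z_h\rangle-(f,z_h). \tag{4.5}$$

*Step 2: estimate of $G$ and $P$.* Test the first equation with $\Pi_h(\eta g_h)$ and the second with $w_h$. Subtracting and using (4.2), we get

$$(d_h,\Pi_h(\eta g_h))+(f,w_h)-\langle\bar u_h,w_h\rangle\le C\rho^nV(E+\varepsilon). \tag{4.6}$$

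By (4.1),

$$(d_h,\Pi_h(\eta g_h))\ge\int\eta d_h^2\,dx-C\rho^nE\Big(\varepsilon+\frac h\rho E\Big).$$

By (3.5) and (4.3), $(f,w_h)\ge\langle\mu_h,w_h\rangle-C\rho^n\varepsilon E$. Moreover, $\langle\bar u_h,\eta v_h\rangle\le0$ by (3.3). Consequently,

$$(f,w_h)-\langle\bar u_h,w_h\rangle\ge\int\eta v_h\,d\mu_h-C\rho^n\varepsilon E+\langle\mu_h-\bar u_h,r(v_h)\rangle.$$

In case (N) the last term is zero, since $r(v_h)$ vanishes at the nodes.

In case (Q), let $\psi_h$ be the continuous piecewise linear function whose value at each vertex is the maximum of $|r(v_h)|$ over the adjacent elements. Then $|r(v_h)|\le\psi_h$ and $\operatorname{supp}\psi_h\subset B'$. The quadrature rule is exact for $v_h^2$, and $v_h\ge0$ at its points. Thus $h^{n/2}\|v_h\|_{L^2(T)}\le C\int_Tv_h\,d\mu_h$ for $T\subset B_\rho$, and (4.1) yields

$$\|\psi_h\|_{L^1}\le C\frac h\rho\rho^nP^2,\qquad\|\psi_h\|\le Ch^2\rho^{n/2}V.$$

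Both measures are nonnegative on $B_\rho$, and $\langle\mu_h,\psi_h\rangle=(f,\psi_h)$. By (4.5) and inverse estimates,

$$|\langle\mu_h-\bar u_h,r(v_h)\rangle|\le2(f,\psi_h)+a(g_h,\psi_h)\le C\rho^n\Big(\frac h\rho P^2+V(E+\varepsilon)\Big).$$

In both cases, (4.6) now gives

$$G(\rho/2)^2+P(\rho/2)^2\le C(E+\varepsilon)\Big(V+\frac h\rho E+\varepsilon\Big). \tag{4.7}$$

*Step 3: estimate of $V$.* Test the first equation in (4.5) with $w_h=\eta v_h+r(v_h)$. With (4.1) we obtain

$$\int\eta|\nabla v_h|^2dx\le C\rho^{n/2}E\,\|v_h\|_{L^2(B')}.$$

Setting $Z=\rho^{-2-n/2}\|v_h\|_{L^2(B')}\le E$, we deduce $V(\rho/2)^2\le CZE$.

Each element $T$ meeting $B'$ contains a point $x_T\in X_h$ with $\mu_h(\{x_T\})\ge ch^n$. Summing the inequalities $\|v_h\|_{L^1(T)}\le|T|v_h(x_T)+Ch\|\nabla v_h\|_{L^1(T)}$ gives

$$\|v_h\|_{L^1(B')}\le C\rho^n(P^2+h\rho V).$$

For every $\tau>0$, Ehrling's inequality and scaling give

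$$\|v_h\|_{L^2(B')}\le\tau\rho\|\nabla v_h\|_{L^2(B')}+C_\tau\rho^{-n/2}\|v_h\|_{L^1(B')}.$$

Combining these estimates, we find

$$V(\rho/2)^2\le C\Big(\tau+C_\tau\Big(\frac h\rho+\frac E{\rho^2}\Big)\Big)E^2. \tag{4.8}$$

*Step 4: iteration.* Let $0<\theta<1/32$. By (4.8), we have $V(\rho/2)\le\theta E$ and $h/\rho\le\theta$ whenever $h/\rho$ and $E/\rho^2$ are small enough. Clearly $E(\rho/2)\le CE$ and $V(\rho/4)\le CV(\rho/2)$. Applying (4.7) at the radius $\rho/2$ therefore gives

$$E(\rho/4)^2\le C\theta E^2+C\theta^{-1}\varepsilon^2.$$

Fixing $\theta$ small, we obtain $\delta_1,K,C_1>0$ such that

$$Kh\le\rho\le R,\quad E(\rho)\le\delta_1\rho^2\quad\Longrightarrow\quad E(\rho/4)\le4^{-s-1}E(\rho)+C_1h^s. \tag{4.9}$$

Enlarge $K\ge32$ so that $C_1K^{-2}\le\delta_1/32$. Since $s\ge2$, the conclusion of (4.9) implies $E(\rho/4)\le\delta_1(\rho/4)^2$. For small $\delta$, condition (4.4) gives $E(R)\le\delta_1R^2$.

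We may thus iterate (4.9) along $\rho_i=4^{-i}R$ up to the first index with $\rho_i<Kh$. For that index,

$$E(\rho_i)\le(\rho_i/R)^sE(R)+2C_1h^s\le Ch^s.$$

An element $T\ni x_0$ lies in $B_{\rho_i}$. Hence

$$|d_h(x_0)|\le Ch^{-n/2}\|\bar y_h-p\|_{L^2(T)}\le CG(\rho_i)+Ch^{k+1}\le Ch^s.\qquad∎$$

*Proof of Theorem 4.1.* By (2.3), $\tilde y=\bar y$ and $\bar\varphi=-\alpha$ in $\omega$. Choose $R,M,f_0$ uniformly for $x_0\in B$. For small $h$, Lemma 3.1 gives (4.4). It also gives $\bar\varphi_h<\alpha$ in $\omega$, so that $\bar u_h\ge0$ there. Proposition 4.3 applies. ∎

Because the constants in Proposition 4.3 are uniform for small $\alpha$, it also yields regular balls.

**Proposition 4.4.** *Let $\omega\Subset\Omega$ be a ball. Suppose that $y_d\in L^2(\Omega)$ is smooth near $\bar\omega$ and that $Ay_d$ has no zeros in $\bar\omega$. Then $\omega$ is regular for all sufficiently small $\alpha$.*

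*Proof.* We may assume $Ay_d>0$ on $\bar\omega$. Choose $R,M,f_0$ uniformly for $x_0\in\omega$ and small $\alpha$, and use (N) with $k=1$. By Lemma 3.1, the left side of (4.4) is at most $C(\|\bar y-y_d\|+\alpha)+o(1)$ as $h\to0$.

The range of $S$ is dense in $L^2(\Omega)$, so $\|\bar y-y_d\|\to0$ as $\alpha\to0$. For each sufficiently small $\alpha$, Proposition 4.3 therefore gives $\bar y_h\to\tilde y$ in $\omega$. Thus $\bar y=\tilde y$ and $\bar u=A\tilde y>0$ in $\omega$. ∎

## 5. Lower bounds

We first show that the orders in Theorem 4.1 are exact on every quasi-uniform family of meshes.

**Theorem 5.1.** *Let $\omega$ be a regular ball and let $B\Subset\omega$ be a ball. If $s=k+1$, assume that $y_d|_B\notin\mathcal P_k$. In case (N) with $n=k=3$, assume that $Ay_d$ is not constant on $B$. The remaining cases need no further assumption. Then, for $1\le q\le\infty$ and all sufficiently small $h$,*

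$$ch^s\le\|\bar y-\bar y_h\|_{L^q(B)}\le Ch^s.$$

*Proof.* By Theorem 4.1, only the lower bound for $q=1$ remains.

If $s=k+1$, then $|D^{k+1}\bar y|\ge c$ on some ball in $B$. For the elements in this ball, Taylor expansion and scaling give $\inf_{p\in\mathcal P_k}\|\bar y-p\|_{L^1(T)}\ge ch^{n+k+1}$. Summation proves the claim.

The other cases belong to (N) with $k\ge2$. Let $B_1\Subset B$ be a ball and set $m_j=(f,e_j)$. For small $h$ and $x_j\in B_1$, we have $\bar u_h(\{x_j\})\ge0$ and

$$\bar u_h(\{x_j\})-m_j=a(\bar y_h-\Pi_h\bar y,e_j)+a(\Pi_h\bar y-\bar y,e_j).$$

With $m_j^-=\max(-m_j,0)$, inverse and interpolation estimates give

$$\sum_{x_j\in B_1}m_j^-\le Ch^{-2}\|\bar y-\bar y_h\|_{L^1(B)}+Ch^{k-1}. \tag{5.1}$$

If some weight is negative, then by (3.4) every element in $B_1$ has a node with $m_j\le-ch^n$. The left side of (5.1) is then at least $c$, which proves the claim with $s=2$.

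Finally, let $n=k=3$, and choose $B_1$ so that $|\nabla f|\ge c$ there. Let $T$ have the vertices $z_0,\dots,z_3$. The basis function of the edge node $(2z_0+z_1)/3$ is $e_{01}=\frac92\lambda_0\lambda_1(3\lambda_0-1)$. The moment formula from the proof of Theorem 3.2 gives

$$\int_Tfe_{01}\,dx=\frac{3|T|}{560}\big(4f(z_0)-2f(z_1)-f(z_2)-f(z_3)\big)+O(h^5). \tag{5.2}$$

Each such integral is $O(h^4)$, and their sum over the twelve edge nodes of $T$ is $O(h^5)$. Fix a nonzero $\chi\in C_c^\infty(B_1)$ with $0\le\chi\le1$. Summing element by element, we obtain

$$\sum_{\text{edge nodes}}\chi(x_j)m_j=O(h^2).$$

On the other hand, (5.2) shows that the moments $m_{01},m_{10}$ of the two nodes on the edge $z_0z_1$ satisfy

$$m_{01}-m_{10}=\frac9{280}|\operatorname{supp}e_{01}|\,(f(z_0)-f(z_1))+O(h^5).$$

Every element in $B_1$ has an edge with $|f(z_0)-f(z_1)|\ge ch$. Hence $\sum\chi(x_j)|m_j|\ge ch$, where the sum again runs over edge nodes. Since $2m_j^-=|m_j|-m_j$, the left side of (5.1) is at least $ch$. This proves the claim with $s=3$. ∎

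When a weight is negative, the barrier at order two needs neither a smooth target nor a density. Define $b_h\in C(\bar\Omega)$ by $b_h=\prod_i\lambda_i^2$ on each element of $\mathcal T_h$.

**Theorem 5.2.** *Consider (N) with $n=2$ and $k\notin\{1,2,3,5\}$, or with $n=3$ and $k\notin\{1,3\}$. Let $h_i\downarrow0$ with $\inf_i h_{i+1}/h_i>0$. There is $c>0$ such that, for every $y_d\in L^2(\Omega)$ and $\alpha>0$,*

$$\limsup_{i\to\infty}h_i^{-2}\|\bar y-\bar y_{h_i}\|_{L^1(\Omega)}\ge c\limsup_{i\to\infty}\int_\Omega b_{h_i}\,d|\bar u|.$$

*Proof.* We compare two meshes, not necessarily nested, with sizes $h\le H/K$. The constant $K$ will be large and independent of the data.

Let $T\in\mathcal T_H$ meet $\operatorname{supp}\bar u^+$; the negative part is treated symmetrically. For small $H$, uniform continuity and Lemma 3.1 give $\bar\varphi<0$ and $\bar\varphi_h<0$ on $T$. Hence $\bar u$ and $\bar u_h$ are nonnegative on $T$.

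Put $p=\bar y_H|_T$ and $F=Ap\in\mathcal P_k$. Let $D$ be the inscribed ball of $T$, shrunk by the factor $1/2$ about its center. For large $K$, each $T'\in\mathcal T_h$ meeting $D$ has its patch $\omega_{T'}$ of neighboring elements inside $T$. For every node $x_j\in T'$,

$$(F,e_j)=\bar u_h(\{x_j\})+a(p-\bar y_h,e_j)\ge-Ch^{-2}\|p-\bar y_h\|_{L^1(\omega_{T'})}.$$

For every $x\in T'$, the left side equals $F(x)\int e_j+O(h^{n+1}\|\nabla F\|_{L^\infty(T)})$. By Theorem 3.2 and (3.4), $T'$ has one node with $\int e_j\ge ch^n$ and another with $\int e_j\le-ch^n$. Using both, we get

$$\|F\|_{L^1(T')}\le Ch^{-2}\|p-\bar y_h\|_{L^1(\omega_{T'})}+Ch^{n+1}\|\nabla F\|_{L^\infty(T)}.$$

Summation over $T'$ and equivalence of norms on $\mathcal P_k$ yield

$$\|F\|_{L^1(T)}\le C\|F\|_{L^1(D)}\le Ch^{-2}\|p-\bar y_h\|_{L^1(T)}+C\frac hH\|F\|_{L^1(T)}.$$

For large $K$ the last term can be absorbed.

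The extension of $b_H|_T$ by zero belongs to $H^2(\Omega)\cap H_0^1(\Omega)$. Therefore

$$\int_Tb_H\,d\bar u=\int_T(\bar y-p)Ab_H\,dx+\int_TFb_H\,dx\le CH^{-2}\|\bar y-p\|_{L^1(T)}+\|F\|_{L^1(T)}.$$

Summing over $T$ gives

$$\int_\Omega b_H\,d|\bar u|\le Ch^{-2}\big(\|\bar y-\bar y_h\|_{L^1(\Omega)}+\|\bar y-\bar y_H\|_{L^1(\Omega)}\big).$$

Take $H=h_i$, and let $h$ be the largest member of the sequence not exceeding $H/K$. Then $h\ge cH$, and the assertion follows. ∎

*Remark 5.3.* For these degrees, an error $o(h_i^2)$ forces $|\bar u|$ to concentrate within distance $o(h_i)$ of the element boundaries. This is impossible if $\bar u$ has a nonzero absolutely continuous part, because $b_h$ converges weakly* in $L^\infty(\Omega)$ to a positive constant.

## 6. Two examples

We now turn to the error in $L^2(\Omega)$, the quantity estimated in [4] and [14]. In this section $\Omega=(-1,1)^n$ and $k\ge2$. Odd reflection shows that $Sg\in C^\infty(\bar\Omega)$ for $g\in C_c^\infty(\Omega)$.

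We use two classical interior estimates, valid for small $h$. By Schatz and Wahlbin [15], for $k\ge2$, $\Omega'\Subset\Omega$, and $z\in W^{1,\infty}(\Omega)\cap H_0^1(\Omega)$,

$$\|z-R_hz\|_{L^\infty(\Omega')}\le C\big(\|z-\Pi_hz\|_{L^\infty(\Omega)}+\|z-R_hz\|\big). \tag{6.1}$$

By Nitsche and Schatz [13], if $D'\Subset D\Subset\Omega$ are balls and $v\in\tilde Y_h$ satisfies $a(v,z_h)=0$ for all $z_h\in Y_h$ supported in $D$, then

$$\|v\|_{H^1(D')}\le C\|v\|_{L^2(D)}. \tag{6.2}$$

In both examples we prescribe $\bar u\ge0$ and a compactly supported $\bar\varphi$ with $-\alpha\le\bar\varphi\le0$ and $\bar\varphi=-\alpha$ on $\operatorname{supp}\bar u$. By (2.1), $\bar u$ is optimal for $y_d=S\bar u-A\bar\varphi$. Put

$$v=\bar\varphi+\alpha,\qquad\zeta_h=R_h\bar\varphi-\bar\varphi,\qquad d_h=\bar y_h-\bar y.$$

By Lemma 3.1, for small $h$ the control $\bar u_h$ is nonnegative and is supported in any prescribed neighborhood of $\{v=0\}$.

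For every $u'\ge0$ supported in $X_h$, (3.3) gives $\int(\bar\varphi_h+\alpha)\,d(u'-\bar u_h)\ge0$. Since $\bar\varphi_h+\alpha=v+\zeta_h+S_hd_h$, it follows that

$$\|d_h\|^2+\int v\,d\bar u_h\le\int v\,du'+\langle u'-\bar u_h,\zeta_h\rangle+\|S_hu'-\bar y\|\,\|d_h\|. \tag{6.3}$$

Moreover, for fixed $z\in C_c^\infty(\Omega)$, (6.1) gives

$$\langle\bar u_h-\bar u,z\rangle=(d_h,Az)+\langle\bar u_h,z-R_hz\rangle=O(\|d_h\|+h^{k+1}). \tag{6.4}$$

The first example shows that the local orders also occur as global orders.

**Theorem 6.1.** *For every $\alpha>0$ there is $y_d\in C^\infty(\bar\Omega)$ such that, for every $k\ge2$, every quasi-uniform family of meshes, and both (N) and (Q),*

$$ch^s\le\|\bar y-\bar y_h\|_{L^2(\Omega)}\le Ch^s\qquad\text{for small }h.$$

*Proof.* Balls without a stated center are centered at the origin. Choose $\bar\varphi\in C_c^\infty(\Omega)$ with $-\alpha\le\bar\varphi\le0$ and $\bar\varphi=-\alpha$ on $B_{3/4}$. Let $\bar u$ have the density $f=\exp(-1/(\frac1{64}-|x|^2))$ on $B_{1/8}$, extended by zero. Then $y_d$ is smooth, $B_{1/8}$ is regular, and Theorem 5.1 gives the lower bound.

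Take $\mu_h$ from Lemma 3.3. If $\frac1{64}-|x|^2\ge h^{1/3}$, then $|\nabla\log f|\le Ch^{-2/3}$ on $B_h(x)$, so $f_x>0$ for small $h$. At all other points, $f_x=O(h^m)$ for every $m$. Thus $u'=\mu_h^+$ satisfies $\int v\,du'=0$ and, by (3.5) and duality, $\|S_hu'-\bar y\|\le Ch^s$.

On $B_{3/4}$, the function $\zeta_h$ equals $R_h\bar\varphi+\alpha\in\tilde Y_h$, to which (6.2) applies. Hence $\|\zeta_h\|_{H^1(B_{1/2})}\le Ch^{k+1}$. Let $w_h=\Pi_h(\eta\zeta_h)$, with $\eta$ as in Lemma 4.2 for $\rho=1/2$. By (4.3),

$$|\langle u'-\bar u_h,w_h\rangle|=|(S_hu'-\bar y_h,A_hw_h)|\le Ch^{k+1}(h^s+\|d_h\|).$$

The remainder $\zeta_h-w_h$ vanishes on $B_{1/5}\supset\operatorname{supp}u'$. By (6.1), it is $O(h^{k+1})$ on $\operatorname{supp}\bar u_h$. Apply (6.4) to a fixed $z\ge0$ that vanishes on $B_{1/8}$ and equals one on $\operatorname{supp}\bar u_h\setminus B_{1/5}$ for all small $h$. This gives

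$$\bar u_h(\Omega\setminus B_{1/5})\le C(\|d_h\|+h^{k+1}).$$

Altogether, (6.3) yields $\|d_h\|^2\le Ch^s(h^s+\|d_h\|)$. ∎

In the second example the optimal control is concentrated on a set of measure zero, and nodal controls are of first order for every $k\ge2$.

**Theorem 6.2.** *Let $k\ge2$ and $\alpha>0$. Let $\mathcal T_h$ be the standard simplicial subdivision of the grid of squares or cubes of side $2^{-i}$. There is $y_d\in C^\infty(\bar\Omega)$ such that, for all large $i$,*

$$ch\le\|\bar y-\bar y_h\|\le Ch\quad\text{if }X_h=\mathcal N_h,\qquad\quad\|\bar y-\bar y_h\|\le Ch^{3/2}\quad\text{if }X_h=\Omega.$$

*In particular, for large $i$ the variational discretization has no solution supported in the nodes.*

*Proof. Construction.* Write $x=(x',x_n)$ and $t=x_n-\frac1{3k}$. Let $\bar u$ be the measure on $\{t=0\}$ with a nonzero density $0\le\vartheta\in C_c^\infty((-1,1)^{n-1})$.

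The equation $A^2\Psi=0$ has a formal solution $\sum_{j\ge3}\psi_j(x')t^j$ with $\psi_3=\vartheta/6$. Its coefficients are determined recursively and are supported in $\operatorname{supp}\vartheta$. By Borel's lemma, there is a smooth $\Psi$ with this Taylor series on $\{t=0\}$ and support in $\operatorname{supp}\vartheta\times\mathbb R$.

Let $\Phi$ be the product of $1_{\{t>0\}}\Psi$ with a cutoff in $t$ that takes values in $[0,1]$, equals one near $0$, and vanishes for $|t|\ge\epsilon$. For small $\epsilon$,

$$\Phi\in W^{3,\infty}(\Omega),\qquad|\Phi|\le C|t|^3,\qquad A^2\Phi=\bar u+g\quad\text{with }g\in C_c^\infty(\Omega),$$

where $C$ is independent of $\epsilon$. Thus $\bar y=A\Phi-Sg$ is Lipschitz, and it is smooth up to the hyperplane from either side.

Choose smooth functions $\gamma_1(x')$ and $\gamma_2(t)$, with values in $[0,1]$, whose product has compact support in $\Omega$. We require that $\gamma_1=1$ near $\operatorname{supp}\vartheta$, that $\gamma_2=1-t^2/\alpha$ near $0$, and that $\gamma_2<1$ for $t\ne0$. Set $\bar\varphi=\Phi-\alpha\gamma_1\gamma_2$. For small $\epsilon$,

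$$-\alpha\le\bar\varphi\le0,\qquad\operatorname{supp}\bar u\subset\{v=0\}\subset\{t=0\},\qquad v\ge t^2-C|t|^3,$$

and $v\le t^2+C|t|^3$ near $\operatorname{supp}\bar u$. The target $y_d=\alpha A(\gamma_1\gamma_2)-Sg$ is smooth.

By (6.1), $\zeta_h=O(h^3)$ on compact subsets of $\Omega$. The elements meeting the hyperplane have total volume $O(h)$, so

$$\|S_h\bar u-\bar y\|\le Ch\|\bar y-\Pi_h\bar y\|_{H^1(\Omega)}\le Ch^{3/2}.$$

*The case $X_h=\Omega$.* Taking $u'=\bar u$ in (6.3) gives $\|d_h\|\le Ch^{3/2}$.

*The case $X_h=\mathcal N_h$.* Put $\ell=2^{-i}/k$. Since $2^i$ is not divisible by three, there is a sign $\varsigma=\varsigma_i$ such that $\varsigma t\in\ell(\frac13+\mathbb Z)$ at every node. Hence

$$t^2+\tfrac13\varsigma\ell t-\tfrac29\ell^2=\big(\varsigma t-\tfrac\ell3\big)\big(\varsigma t+\tfrac{2\ell}3\big)\ge0\qquad\text{on }\mathcal N_h. \tag{6.5}$$

Let $u'$ be obtained by moving the mass of $\bar u$ to nearest nodes on the hyperplane $\{\varsigma t=\ell/3\}$. Points move by at most $Ch$. For $\psi\in L^2(\Omega)$ and a strip $\Sigma$ of width $Ch$ around $\{t=0\}$, an inverse estimate gives

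$$|\langle u'-\bar u,S_h\psi\rangle|\le C\|\nabla S_h\psi\|_{L^1(\Sigma)}\le Ch^{1/2}\big(\|\nabla S\psi\|_{L^2(\Sigma)}+h\|\psi\|\big)\le Ch\|\psi\|.$$

The last step uses the trace theorem on the hyperplanes $t=\text{const}$. Thus $\|S_hu'-\bar y\|\le Ch$, and (6.3) becomes

$$\|d_h\|^2+\int v\,d\bar u_h\le\tfrac19\ell^2\|\bar u\|_{\mathcal M}+Ch^3+Ch\|d_h\|. \tag{6.6}$$

This proves $\|d_h\|\le Ch$.

Suppose that $\|d_h\|=o(h)$ along a subsequence. By (6.4), $\|\bar u_h\|_{\mathcal M}\to\|\bar u\|_{\mathcal M}$ and $\int t\,d\bar u_h=o(h)$. Since $t\to0$ uniformly on $\operatorname{supp}\bar u_h$, inequality (6.5) yields

$$\int v\,d\bar u_h\ge(1-o(1))\int t^2\,d\bar u_h\ge\tfrac29\ell^2\|\bar u\|_{\mathcal M}-o(h^2).$$

This contradicts (6.6), and the lower bound follows.

Finally, a nodal solution of the variational discretization would also solve (N). The two discrete states would then coincide, which the bounds exclude for large $i$. ∎

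## 7. Conclusion

The exact reduction to nodal Dirac controls in [4] does not extend to any degree $k\ge2$. Inside regular balls, nodal controls reach the full order $k+1$ only for linear elements and for triangles of degree $2$, $3$, and $5$. Placing the actuators at the points of a positive quadrature rule of degree $2k$ recovers that local order for every $k$, and the discrete problem remains a finite-dimensional least squares problem with an $\ell^1$ penalty. Globally, no degree gives nodal controls an order above one for all smooth targets on the meshes of Theorem 6.2 with $k\ge2$. The best global order of variational discretization with $k\ge2$ for general smooth targets is not determined here.

## REFERENCES

[1] F. Bernis, *Compactness of the support for some nonlinear elliptic problems of arbitrary order in dimension N*, Comm. Partial Differential Equations, 9 (1984), pp. 271–312.

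[2] H. Brass and K. Petras, *Quadrature Theory*, AMS, Providence, RI, 2011.

[3] F. Brezzi, W. W. Hager, and P.-A. Raviart, *Error estimates for the finite element solution of variational inequalities*, Numer. Math., 28 (1977), pp. 431–443.

[4] E. Casas, C. Clason, and K. Kunisch, *Approximation of elliptic control problems in measure spaces with sparse solutions*, SIAM J. Control Optim., 50 (2012), pp. 1735–1752.

[5] P. G. Ciarlet, *The Finite Element Method for Elliptic Problems*, North-Holland, Amsterdam, 1978.

[6] C. Clason and K. Kunisch, *A duality-based approach to elliptic control problems in non-reflexive Banach spaces*, ESAIM Control Optim. Calc. Var., 17 (2011), pp. 243–266.

[7] G. Cohen, P. Joly, J. E. Roberts, and N. Tordjman, *Higher order triangular finite elements with mass lumping for the wave equation*, SIAM J. Numer. Anal., 38 (2001), pp. 2047–2078.

[8] V. Duval and G. Peyré, *Sparse regularization on thin grids I: The Lasso*, Inverse Problems, 33 (2017), 055008.

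[9] F. Fuica, E. Otárola, and A. J. Salgado, *An a posteriori error analysis of an elliptic optimal control problem in measure space*, arXiv:1806.04833.

[10] S. Gaddam and T. Gudi, *Bubbles enriched quadratic finite element method for the 3D-elliptic obstacle problem*, Comput. Methods Appl. Math., 18 (2018), pp. 223–236.

[11] E. Herberg, M. Hinze, and H. Schumacher, *Maximal discrete sparsity in parabolic optimal control with measures*, arXiv:1804.10549.

[12] M. Hinze, *A variational discretization concept in control constrained optimization: The linear-quadratic case*, Comput. Optim. Appl., 30 (2005), pp. 45–61.

[13] J. A. Nitsche and A. H. Schatz, *Interior estimates for Ritz–Galerkin methods*, Math. Comp., 28 (1974), pp. 937–958.

[14] K. Pieper and B. Vexler, *A priori error analysis for discretization of sparse elliptic optimal control problems in measure space*, SIAM J. Control Optim., 51 (2013), pp. 2788–2808.

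[15] A. H. Schatz and L. B. Wahlbin, *Interior maximum norm estimates for finite element methods*, Math. Comp., 31 (1977), pp. 414–442.

[16] P. Silvester, *Symmetric quadrature formulae for simplexes*, Math. Comp., 24 (1970), pp. 95–100.

[17] A. H. Stroud, *Approximate Calculation of Multiple Integrals*, Prentice-Hall, Englewood Cliffs, NJ, 1971.
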